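\documentclass[11pt]{article}
\usepackage{mathtools,amssymb,amsthm,parskip}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\adj}{\mathbf{adj}}

\title{Rounding Transmission Expansion Plans\\ with Sub-Gaussian DC Power Flow Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of turning a continuous transmission expansion plan into one that builds whole circuits, in the DC power flow model.
Rounding a line changes its susceptance, and hence every flow in the network, so the classical analysis of randomized rounding does not apply.
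Its conclusion also fails: on a planar network with $K$ lines, one generator, and one load, independent rounding can overload a line by a factor of order $\sqrt K$.
We instead bias the rounding along one random spanning tree, which samples a known determinantal distribution, and prove that every line loading then has Gaussian tails around its planned value.
Suppose the network is connected, every line has at least $M \geq 1$ circuits, and circuit sizes (reactance times squared rating) differ by a factor of at most $\kappa$.
Then, on any topology and for any $N$ injections that are feasible for the continuous plan, all loadings change by $O(\sqrt{\kappa \log (KN)}/M)$ with high probability.
The expected investment above the rounded-down network grows by a fraction of at most $1/M$.
Worst-case examples show that both bounds are sharp up to constants.
The concentration bound extends to single line outages and to new corridors added to a connected network.
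It also bounds the integrality gap of cost-minimizing planning without build limits and, for strongly convex costs, the effect of rounding on market dispatch.
\end{abstract}

\section{Introduction}

Transmission is built in discrete units, but the models that scale to large grids usually size it continuously.
Continuous variables let a planner co-optimize lines, generators, and storage over thousands of hours, using linear programming~\cite{NB,LS} or gradient descent~\cite{DER}.
The resulting plan must then be rounded.
Its value therefore depends on whether some nearby integer plan carries nearly the same flows, in every hour, at nearly the same cost.

Degleris, El Gamal, and Rajagopal~\cite{DER} meet this question in their work on multi-value expansion planning.
Their gradient method does not handle integer constraints.
They suggest probabilistic rounding~\cite{RT} as a heuristic, and remark that it often works well when there are many decisions.
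If flows could be routed freely, rounding a line would only change its own capacity.
Under Kirchhoff's voltage law it redirects power everywhere, and the effects of many small changes can accumulate on one line.

In this paper, we determine how well continuous plans can be rounded in the worst case.
To summarize the results, suppose that each of the $K$ lines of a connected network has at least $M$ circuits, and that circuit sizes differ by a factor of at most $\kappa$.
We first show that rounding up, rounding down, and rounding independently can all produce overloads of order $\sqrt K$ when $M$ and $\kappa$ are fixed (Theorem~\ref{thm:failure}).
We then study \textit{tree rounding}, which draws one random spanning tree and makes its lines more likely to be rounded up.
Our main result is that each line loading is sub-Gaussian around its planned value, with parameter $O(\sqrt{\kappa}/M)$ (Theorem~\ref{thm:main}).
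So for $N$ feasible injections, the number of circuits per line that guarantees an overload of at most $\epsilon$ falls from order $\sqrt{\kappa K}/\epsilon$ to order $\sqrt{\kappa \log(KN)}/\epsilon$.
Finally, we show that no rounding method improves on this order in the worst case (Theorem~\ref{thm:lower}).

Tree rounding does not look at scenarios, costs, or the planner's objective.
It can therefore follow any continuous solver, and its guarantee also holds for feasible injections that were not used in planning.

\section{Literature review}

Integer transmission planning dates back at least to Garver~\cite{Garver}, and can be solved exactly, at modest scale, with disjunctive mixed-integer programs~\cite{BPG}.
Here we review methods that start from a continuous solution.

\paragraph{Rounding in expansion planning.}
Neumann and Brown~\cite{NB} round line investments using a common threshold, and find costs within $1.5\%$ of optimal on models of Germany with up to 100 nodes.
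Lee and Sun~\cite{LS} size lines continuously in a large security-constrained model and name integrality as a limitation.
These works, like~\cite{DER}, give no a priori bound on the effect of rounding.
We know of no published rounding method for this problem whose guarantee on individual lines improves on the elementary bound~\eqref{eq:trivial} below.

\paragraph{Determinantal and spectral rounding.}
The distribution that we analyze is not new.
It is the regularized determinantal point process of Derezi\'nski, Liang, and Mahoney~\cite{DLM}, which builds on proportional volume sampling~\cite{NST}.
Our sampler is a graph version of theirs, and the fact that determinant weighting removes the bias of a matrix inverse appears in~\cite{DM}.
The guarantees in this literature concern design criteria or the total least squares loss~\cite{DWH}.
Likewise, the spanning tree martingale of Li and Schild~\cite{LiS}, spectral rounding~\cite{LZ}, and rounding to radial networks~\cite{GKMN} control quadratic forms, such as total losses.
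Such bounds allow the error from the whole network to fall on a single line.
Our contribution is a Gaussian tail bound for each linear functional of the solution, with no dependence on dimension, together with matching lower bounds.

\paragraph{Proof techniques.}
Strong tail bounds for random media on Euclidean space or lattices are known in stochastic homogenization~\cite{AKM}, where they rely on the geometry.
Our proof instead uses a change of variables, in the spirit of Ramer's formula and of monotone shifts of Gaussian measure~\cite{Ramer,UZ}.
Our lower bounds use bundles of long parallel paths, a standard example in which one line is very sensitive to the others~\cite{CKMST,SRS}.

\section{Integer expansion planning}

In this section, we describe the dispatch model and the rounding problem, and state our assumptions.

\subsection{Dispatch model}

Consider a network with $n$ nodes and $K$ lines, with the phase angle at one reference node fixed at zero.
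Let $v_k \in \reals^{n-1}$ be the signed incidence vector of line $k$, with the reference entry removed.
As in~\cite{DER}, line $k$ has susceptance $\beta_k \geq 0$ and capacity $\beta_k a_k$, where $a_k > 0$ is fixed.
The matrix
\[
    B(\beta) = \sum_{k=1}^K \beta_k v_k v_k^T
\]
is positive definite when the lines with $\beta_k > 0$ connect the network.
An \textit{injection} $p \in \reals^{n-1}$, balanced at the reference node, produces angles $\theta = B(\beta)^{-1} p$ and flows $\beta_k v_k^T \theta$.
The \textit{loading} of line $k$ is
\[
    \rho_k(\beta, p) = v_k^T B(\beta)^{-1} p \,/\, a_k,
\]
which is its flow divided by its capacity when $\beta_k > 0$.
We call $p$ \textit{feasible} for $\beta$ if $|\rho_k(\beta,p)| \leq 1$ whenever $\beta_k > 0$.

There are $S$ scenarios, each with $T$ periods.
In scenario $s$, the operator solves
\begin{equation} \label{eq:dispatch}
\begin{array}{lll}
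    \textrm{minimize} \quad & c_s(x) \\[0.25em]
    \textrm{subject to}
    & x \in \mathcal X_s \\[0.25em]
    & P_t x = B(\beta) \theta_t, & t = 1, \ldots, T \\[0.25em]
    & \beta_k |v_k^T \theta_t| \leq \beta_k a_k, \quad & t = 1, \ldots, T, \quad k = 1, \ldots, K,
\end{array}
\end{equation}
where the variables are the device schedule $x$ and the angles $\theta_t$.
The cost $c_s$ is finite and convex, and the matrix $P_t$ maps a schedule to its injection in period $t$.
The polytope $\mathcal X_s$ describes generators, storage, curtailable loads, and system-wide power balance, and it contains the zero schedule.
The \textit{surplus} $U_s(\beta) \geq 0$ is $c_s(0)$ minus the optimal value of~\eqref{eq:dispatch}.
We hold generation and storage capacities at their planned values and round only lines.

\subsection{Rounding problem}
\label{sec:problem}

We are given a continuous plan $\bar\beta > 0$, with lines of zero susceptance discarded.
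We are also given the nearest buildable sizes $0 \leq \beta^- \leq \bar\beta \leq \beta^+$.
If $\bar\beta_k$ is already buildable, then $\beta^-_k = \beta^+_k = \bar\beta_k$.
The other lines form the set $F$ of \textit{fractional} lines.
Write $u = \beta^+ - \beta^-$, and for $j \in F$ define $q_j \in (0,1)$ by $\bar\beta_j = \beta_j^- + q_j u_j$.

A \textit{rounding} is a vector $\hat\beta$ with $\hat\beta_k \in \{\beta_k^-, \beta_k^+\}$ for all $k$.
\textit{Independent rounding} rounds each $j \in F$ up with probability $q_j$.
Given costs $\gamma \geq 0$, the \textit{added investment} of a plan is $I(\beta) = \gamma^T(\beta - \beta^-)$.

\begin{assumption}[Connected base network] \label{as:connected}
    The matrix $B(\beta^-)$ is positive definite.
\end{assumption}

\begin{assumption}[Granularity] \label{as:granularity}
    The number $\delta > 0$ satisfies $B(\bar\beta) \preceq (1+\delta) B(\beta^-)$ and $u_j v_j v_j^T \preceq \delta B(\beta^-)$ for all $j \in F$.
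    If $\delta \leq 1/4$, we also require $B(\beta^+) \preceq (1+\delta) B(\beta^-)$.
\end{assumption}

\begin{assumption}[Size ratio] \label{as:size}
    Let $R_k = v_k^T B(\beta^-)^{-1} v_k$.
    The number $\kappa > 0$ satisfies $u_j a_j^2 R_k \leq \kappa \delta a_k^2$ for all $j \in F$ and all lines $k$.
\end{assumption}

\paragraph{Discussion of assumptions.}
Given Assumption~\ref{as:connected}, the other two always hold for large enough $\delta$ and $\kappa$, so they only name the parameters in our bounds.
Note that $B(\beta^+) \preceq (1+\delta) B(\beta^-)$ implies all of Assumption~\ref{as:granularity}.

The main example is the \textit{$M$-circuit case}.
Here the network is connected, line $k$ is built from identical circuits of susceptance $b_k$, and $\bar\beta_k \geq M b_k$ for an integer $M \geq 1$.
Since $u_k \leq b_k$ and $R_k \leq 1/\beta_k^- \leq 1/(M b_k)$, we may take
\[
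    \delta = 1/M, \qquad \kappa = \max_k b_k a_k^2 \,\big/\, \min_k b_k a_k^2 .
\]
The size $b_k a_k^2$ is the circuit's reactance times its squared rating.
For a single conductor type, $\kappa$ is the ratio of the longest line to the shortest.

The assumptions also allow new corridors, i.e., lines with $\beta_k^- = 0$.
When $\delta > 1/4$, they constrain the planned total and each single candidate, but not the sum of all candidates.
A plan may thus spread small investments over arbitrarily many new corridors.

\paragraph{An elementary bound.}
Let $p$ be feasible for $\bar\beta$, with angles $\bar\theta$.
Every rounding satisfies
\begin{equation} \label{eq:identity}
    \rho_k(\bar\beta,p) - \rho_k(\hat\beta,p) = \sum_{j \in F} (\hat\beta_j - \bar\beta_j)\, y_j t_j,
    \qquad y_j = v_j^T \bar\theta, \quad t_j = v_j^T B(\hat\beta)^{-1} v_k / a_k .
\end{equation}
If $B(\beta^+) \preceq (1+\delta) B(\beta^-)$, then $\sum_j u_j t_j^2 \leq \delta R_k / a_k^2$.
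Since $|y_j| \leq a_j$, the Cauchy--Schwarz inequality then gives
\begin{equation} \label{eq:trivial}
    |\rho_k(\hat\beta,p) - \rho_k(\bar\beta,p)| \leq \delta \sqrt{\kappa K}.
\end{equation}

\section{Illustrative example}
\label{sec:example}

In this section, we show that the usual rounding rules cannot avoid the factor $\sqrt K$ in~\eqref{eq:trivial}.

\paragraph{Network.}
Fix $\delta \in (0,1]$ and an even integer $m \geq 2$, and let $d = \delta/(2+\delta)$.
There is a generator at node~1 and a load at node~4.
Each of the pairs $(1,2)$, $(1,3)$, $(2,4)$, and $(3,4)$ is joined by an \textit{arm} made of $m$ disjoint paths with $m$ lines each.
One more line, the \textit{tie}, joins nodes~2 and~3.
The network is planar and has $K = 4m^2+1$ lines, all with $\bar\beta_k = a_k = \gamma_k = 1$.
In the arm $(1,2)$, half of the lines on each path are fractional, with $\beta_j^\pm = 1 \pm d$.
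No other line is fractional.
Since $2d/(1-d) = \delta$, the assumptions hold with this $\delta$ and $\kappa = 1$.

The generator sends $2m$ units to the load.
Under $\bar\beta$, every line in the arms is exactly at capacity and the tie carries nothing.

\begin{theorem}[Failure of standard rounding] \label{thm:failure}
    In this network, the loading of the tie has absolute value at least $\delta^2 m/288 = \Omega(\delta^2\sqrt K)$ under
    \begin{enumerate}
        \item[(i)] every rounding with $I(\hat\beta) \leq (1 + \delta/12)\, I(\bar\beta)$;
        \item[(ii)] independent rounding, with probability at least $1 - \exp(-\delta^2 m^2/576)$;
        \item[(iii)] both $\hat\beta = \beta^-$ and $\hat\beta = \beta^+$, and hence rounding by any common threshold.
    \end{enumerate}
\end{theorem}

\begin{proof}
    See Appendix~\ref{app:failure}.
\end{proof}

\paragraph{Interpretation.}
With only one generator, the operator can relieve the tie only by curtailing load.
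For fixed $\delta$, the fraction of load served therefore tends to zero as the number of decisions grows.
The cause is that lines in series combine through a harmonic mean, so a rule that preserves susceptances on average weakens the arm.
By part~(i), any good rule must raise the added investment by a fraction of order $\delta$.

\section{Scalable rounding algorithm}

In this section, we describe tree rounding and state our main theorem.
We then derive its consequences for planning.

\subsection{Tree rounding}

\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
\textbf{Algorithm 1:} \textit{Tree rounding} \\[0.5em]
\textbf{given:} a continuous plan $\bar\beta$ and buildable sizes $\beta^-$, $\beta^+$
\begin{enumerate}
    \item sample a spanning tree $\mathcal T$ with probability proportional to $\prod_{k \in \mathcal T} \bar\beta_k$
    \item independently for each $j \in F$, round up with probability $q_j \beta_j^+/\bar\beta_j$ if $j \in \mathcal T$, and with probability $q_j$ otherwise
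\end{enumerate}
\end{minipage}}
\end{center}

The tree can be sampled exactly by random walks~\cite{Wilson}, or in polynomial time by deciding one line at a time with the matrix-tree theorem.
The next lemma collects known properties of the output~\cite{DLM,DM}.

\begin{lemma}[Output distribution] \label{lem:law}
    Suppose Assumptions~\ref{as:connected} and~\ref{as:granularity} hold.
    The probability that Algorithm~1 returns $\hat\beta$ is its probability under independent rounding, multiplied by $\det B(\hat\beta) / \det B(\bar\beta)$.
    Moreover,
    \[
        \E\, B(\hat\beta)^{-1} = B(\bar\beta)^{-1}, \qquad \E\, I(\hat\beta) \leq (1+\delta)\, I(\bar\beta).
    \]
\end{lemma}

\begin{proof}
    See Appendix~\ref{app:det}.
\end{proof}

\subsection{Flow concentration}

Lemma~\ref{lem:law} says that loadings are correct on average.
A plan is built only once, however, and must respect every limit at the same time.
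Define
\[
    C_\delta = \begin{cases} 6 & \delta \leq 1/4 \\ 20 \log(2e(1+2\delta)) & \delta > 1/4, \end{cases}
    \qquad\qquad \sigma = C_\delta\, \delta \sqrt\kappa .
\]
Note that $C_\delta \leq 56$ for $\delta \leq 1$, so $\sigma = O(\sqrt\kappa/M)$ in the $M$-circuit case.

\begin{theorem}[Flow concentration] \label{thm:main}
    Suppose Assumptions~\ref{as:connected}--\ref{as:size} hold, and let $\hat\beta$ be the output of Algorithm~1.
    For every injection $p$ feasible for $\bar\beta$, every line $k$, and every $z > 0$,
    \[
        \Prob\big( |\rho_k(\hat\beta,p) - \rho_k(\bar\beta,p)| \geq z \sigma \big) \leq 2 e^{-z^2/2}.
    \]
    In particular, for any $N$ such injections and any $\zeta \in (0,1)$, with probability at least $1-\zeta$ no loading changes by more than $\sigma \sqrt{2 \log(2KN/\zeta)}$.
\end{theorem}

\begin{proof}
    See Appendix~\ref{app:main}.
\end{proof}

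\paragraph{Proof outline.}
If the coefficients $t_j$ in~\eqref{eq:identity} were fixed and the coins were independent, a Chernoff bound would apply.
The difficulty is that each $t_j$ depends on every coin, and Theorem~\ref{thm:failure} shows that this dependence matters.

We first write each two-point susceptance as a conditional mean of a gamma variable, up to a constant shift.
Under determinant weighting, the inverse matrix is then a conditional mean as well, so it suffices to treat gamma susceptances.
The exponential tilt in a Chernoff bound amounts to rescaling a gamma variable, here by a factor that depends on $t_j$.
This rescaling is one-to-one, because undoing it means solving a network of monotone nonlinear resistors.
Its Jacobian contains a ratio of determinants, and the determinant weight cancels this ratio to first order.
The remainder is controlled by a single effective resistance.

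\paragraph{Line outages.}
The same sample also preserves post-contingency flows.
Let $\rho_k^o$ denote the loading of line $k$ in the network with line $o$ deleted.

\begin{corollary}[Single outages] \label{cor:outage}
    Suppose Assumptions~\ref{as:connected}--\ref{as:size} hold both before and after line $o$ is deleted, and that $p$ is feasible for $\bar\beta$ after the deletion.
    Run Algorithm~1 on the intact network.
    Then, for all $k \neq o$ and $z > 0$,
    \[
        \Prob\big( |\rho^o_k(\hat\beta,p) - \rho^o_k(\bar\beta,p)| \geq z \sigma \big) \leq 2 (1+\delta) e^{-z^2/2}.
    \]
\end{corollary}

\begin{proof}
    See Appendix~\ref{app:outage}.
\end{proof}

In the $M$-circuit case, the assumptions survive any outage that leaves the network connected.
Covering all such outages adds a factor of $O(K)$ inside the logarithm.

\subsection{Planning guarantees}

We now apply Theorem~\ref{thm:main} to the $ST$ injections chosen by the operator under $\bar\beta$.
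Let
\begin{equation} \label{eq:eps}
    \epsilon = \sigma \sqrt{2 \log\big(KST (8 + 4/\delta)\big)} .
\end{equation}

\begin{theorem}[Rounded plan] \label{thm:plan}
    Suppose Assumptions~\ref{as:connected}--\ref{as:size} hold.
    With at most $4 + 2/\delta$ runs of Algorithm~1 in expectation, one can find a rounding $\hat\beta$ with the following properties.
    \begin{enumerate}
        \item[(i)] The added investment satisfies $I(\hat\beta) \leq (1+2\delta) I(\bar\beta)$.
        \item[(ii)] In every scenario, $U_s(\hat\beta) \geq U_s(\bar\beta)/(1+\epsilon)$.
        \item[(iii)] Suppose also that $\beta^- > 0$ and that $c_s$ is $\alpha$-strongly convex.
        Let $\bar x$ and $\hat x$ solve~\eqref{eq:dispatch} under $\bar\beta$ and $\hat\beta$, and let $\nu_t$ be optimal multipliers (nodal prices) for the equality constraints under $\bar\beta$.
        Then
        \[
            \frac{\alpha}{2} \| \hat x - \bar x \|_2^2 \leq \epsilon\, U_s(\bar\beta) + \sum_{t=1}^T \sum_{j \in F} u_j a_j |v_j^T \nu_t| .
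        \]
    \end{enumerate}
\end{theorem}

\begin{proof}
    See Appendix~\ref{app:plan}.
\end{proof}

The last sum values one capacity increment on each fractional line at the price difference across it.
Part~(iii) carries over to any multi-value objective that is a Lipschitz function of the schedule, such as emissions.
It does not cover objectives that depend on prices.

If lines have no build limits, we can remove the overload by enlarging the plan before rounding.
Let $J^{\mathrm{cont}}$ be the optimal value of the cost-minimizing planning problem.
Its objective is the cost $\gamma^T \beta$ of all installed lines, plus other investment costs and the average dispatch cost, all assumed nonnegative.
Let $J^{\mathrm{int}}$ be the optimal value when lines must consist of whole circuits.

\begin{corollary}[Integrality gap] \label{cor:gap}
    Suppose the network is connected and the only investment constraint on each line is a lower bound, equal to a whole number of at least $M$ circuits.
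    With $\delta$ and $\kappa$ as in the $M$-circuit case,
    \[
        J^{\mathrm{int}} \leq (1+\epsilon)(1 + 2/M^2)\, J^{\mathrm{cont}},
        \qquad \epsilon = O\left( \frac{\sqrt{\kappa \log(2KSTM)}}{M} \right).
    \]
\end{corollary}

\begin{proof}
    See Appendix~\ref{app:plan}.
\end{proof}

\section{Lower bound}

Theorem~\ref{thm:failure} shows that the investment premium in Lemma~\ref{lem:law} has the right order.
We now show the same for the overload in Theorem~\ref{thm:main}.

\begin{theorem}[Unavoidable overload] \label{thm:lower}
    Fix $\delta \in (0,1]$, $\kappa \geq 1$, and an integer $m \geq 2$.
    There are planar instances satisfying Assumptions~\ref{as:connected}--\ref{as:size} with the following properties.
    \begin{enumerate}
        \item[(i)] The first has $K = 2m^2+1$ lines and $N = 2^{m^2}$ injections feasible for $\bar\beta$.
        Under every rounding, one of these injections produces a loading of at least
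        \[
            1 + (\delta/72) \sqrt{\kappa \log_2 N}.
        \]
        \item[(ii)] The second has $K = 2^{m^2}(2m^2+1)$ lines.
        For every distribution over roundings, there is a single injection feasible for $\bar\beta$ that, with probability at least $1 - 1/e$, produces a loading of at least
        \[
            1 + (\delta/102) \sqrt{\kappa \log_2 K}.
        \]
    \end{enumerate}
\end{theorem}

\begin{proof}
    See Appendix~\ref{app:lower}.
\end{proof}

In part~(i) we have $N \geq K$, so the order $\delta\sqrt{\kappa\log(KN)}$ cannot be improved even by exhaustive search with known scenarios.
By part~(ii), a method that ignores the scenarios needs the $\log K$ term even when $N = 1$.
When $\delta = 1/M$, these instances and the one in Section~\ref{sec:example} are $M$-circuit cases.
To see this, give each fractional line $M + 1/2$ circuits and every other line $M$ circuits, which changes $\kappa$ by a factor of at most $3/2$.

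\section{Conclusion}

We study the rounding of continuous transmission plans over a connected base network under DC power flow.
The usual rules can produce overloads that grow polynomially with the size of the network.
Tree rounding has sub-Gaussian errors whose scale depends only on granularity and size ratio.
For $\delta \leq 1$, both its overload and its investment premium are of optimal order in the worst case.

Our guarantees are worst-case statements with unoptimized constants, and we have not tested the method on grid data.
The overload bound is small only when increments are small relative to existing lines, as in aggregated networks or with finely graded conductor sizes.
Two questions remain open: whether a method that uses the scenarios can remove the $\log K$ term when $N$ is small, and whether a similar guarantee holds for AC power flow.

\newpage
\appendix

\section{Technical results on tree rounding}

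\subsection{Determinant identities}
\label{app:det}

In Appendices~\ref{app:det}--\ref{app:main}, the letter $x$ denotes a vector of susceptances indexed by $F$, and sums over $j$ run over $F$.
For a positive definite matrix $A_0$, let
\[
    A(x) = A_0 + \sum_j x_j v_j v_j^T .
\]
We write $V$ for the matrix with columns $v_j$ and $\circ$ for the entrywise product.

\begin{lemma} \label{lem:det}
    (i) If $X$ has independent integrable entries, then $\E \det A(X) = \det A(\E X)$ and $\E\, \adj\, A(X) = \adj\, A(\E X)$, where $\adj$ is the adjugate.

    (ii) For all positive vectors $x$ and $g$,
    \[
        \log \frac{\det A(x \circ g)}{\det A(x)} \geq \sum_j x_j \big(v_j^T A(x)^{-1} v_j\big) \log g_j .
    \]
\end{lemma}

\begin{proof}
    Changing $x_j$ changes each square submatrix of $A(x)$ by a multiple of a fixed matrix of rank at most one.
    So every minor is affine in each $x_j$ separately, which gives~(i).

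    For~(ii), expand in principal minors:
    \[
        \det A(x) = \det A_0 \sum_{J \subset F} \det\big(V_J^T A_0^{-1} V_J\big) \prod_{j \in J} x_j .
    \]
    The coefficients are nonnegative, so $z \mapsto \log\det A(x \circ e^z)$ is a log-sum-exp function and is convex.
    Its $j$th partial derivative at zero is $x_j v_j^T A(x)^{-1} v_j$.
    The claim is the tangent inequality at zero, evaluated at $z = \log g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
    Let $\pi_0(\hat\beta)$ be the probability of $\hat\beta$ under independent rounding.
    A fractional line in the tree is rounded down with probability $1 - q_j\beta_j^+/\bar\beta_j = (1-q_j)\beta_j^-/\bar\beta_j$.
    So, given $\mathcal T$, the probability of $\hat\beta$ is $\pi_0(\hat\beta) \prod_{k \in \mathcal T} \hat\beta_k/\bar\beta_k$.
    The matrix-tree theorem states that $\det B(\beta) = \sum_{\mathcal T} \prod_{k \in \mathcal T}\beta_k$.
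    Averaging over $\mathcal T$ therefore gives $\pi_0(\hat\beta) \det B(\hat\beta)/\det B(\bar\beta)$.

    By Lemma~\ref{lem:det}(i) with $A_0 = B(\beta^-)$,
    \[
        \E\, B(\hat\beta)^{-1} = \frac{\sum_{\hat\beta} \pi_0(\hat\beta)\, \adj\, B(\hat\beta)}{\det B(\bar\beta)} = B(\bar\beta)^{-1}.
    \]
    By the same lemma, line $j$ is rounded up with probability
    \[
        q_j \frac{\det\big(B(\bar\beta) + (1-q_j) u_j v_j v_j^T\big)}{\det B(\bar\beta)}
        = q_j \big( 1 + (1-q_j) u_j v_j^T B(\bar\beta)^{-1} v_j \big) \leq (1+\delta) q_j,
    \]
    since Assumption~\ref{as:granularity} gives $u_j R_j \leq \delta$.
    Multiplying by $\gamma_j u_j$ and summing bounds the added investment.
\end{proof}

\subsection{Concentration for gamma susceptances}

The following lemma is the main step of the proof.
The gamma distribution with mean $\mu$ and scale $\lambda$ has density proportional to $x^{\mu/\lambda - 1} e^{-x/\lambda}$ on $(0,\infty)$.

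\begin{lemma} \label{lem:gamma}
    Let $\pi$ be the joint density of independent gamma variables with means $\mu_j$ and scales $\lambda_j$.
    Let $Q$ be the probability distribution with density $\pi(x) \det A(x) / \det A(\mu)$.
    Fix $w \in \reals^{n-1}$ and $y \in \reals^F$, and define the following functions of $x$:
    \begin{align*}
        t_j &= v_j^T A(x)^{-1} w, &
        Z &= \sum_j (x_j - \mu_j) y_j t_j, \\
        \tau_j &= v_j^T A(x)^{-1} v_j, &
        D &= \sum_j \lambda_j y_j^2 t_j^2 \big( \mu_j/2 + x_j + \lambda_j \tau_j x_j \big).
    \end{align*}
    Then $\E_Q\, e^{Z - D} \leq 1$.
\end{lemma}

\begin{proof}
    Define
    \[
        g(r) = \begin{cases} 1-r & r \leq 0 \\ 1/(1+r) & r \geq 0, \end{cases}
        \qquad
        h(r) = 1 - \frac{r g'(r)}{g(r)} = \begin{cases} 1/(1-r) & r \leq 0 \\ (1+2r)/(1+r) & r \geq 0. \end{cases}
    \]
    Both functions are positive, and $g$ is continuously differentiable.
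    For all real $r$,
    \begin{equation} \label{eq:scalar}
        \log g(r) \geq -r - r^2/2, \qquad 1 - g(r) \geq r - r^2, \qquad \log\big(g(r) h(r)\big) \geq -r^2 .
    \end{equation}
    The first inequality follows from $z - z^2/2 \leq \log(1+z) \leq z$ for $z \geq 0$.
    The second holds because $1-g$ equals $r$ for $r \leq 0$ and $r/(1+r)$ for $r \geq 0$.
    The third holds because $1/(gh)$ equals $1$ for $r \leq 0$ and $1 + r^2/(1+2r)$ for $r \geq 0$.

    Let $r_j = \lambda_j y_j t_j$, $g_j = g(r_j)$, and $h_j = h(r_j)$, all functions of $x$.
    The map $\Phi(x) = x \circ g$ is continuously differentiable and sends the open positive orthant into itself.
    We use it as a change of variables, in three steps.

    \textit{Step 1: $\Phi$ is one-to-one.}
    The function $\phi_j(t) = t/g(\lambda_j y_j t)$ is increasing, since its derivative is $(h/g)(\lambda_j y_j t) > 0$.
    Suppose $\Phi(x) = x'$ and let $\psi = A(x)^{-1} w$.
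    Then $x_j t_j = x'_j \phi_j(t_j)$, so $\psi$ solves
    \[
        A_0 \psi + \sum_j x_j' \phi_j(v_j^T \psi)\, v_j = w .
    \]
    For two solutions $\psi_1$ and $\psi_2$, subtract the equations and take the inner product with $\psi_1 - \psi_2$.
    Each term of the sum is nonnegative, so $(\psi_1-\psi_2)^T A_0 (\psi_1-\psi_2) \leq 0$ and $\psi_1 = \psi_2$.
    Hence $x'$ determines $\psi$, and therefore also $x_j = x_j' / g(\lambda_j y_j v_j^T\psi)$.

    \textit{Step 2: the Jacobian.}
    Since $\partial t_j / \partial x_i = -(v_j^T A(x)^{-1} v_i)\, t_i$, we have
    \[
        \partial \Phi(x) = \diag(g_j) \Big( \mathrm{Id} - \diag\big( x_j \lambda_j y_j g'(r_j)/g_j \big)\, V^T A(x)^{-1} V\, \diag(t_j) \Big).
    \]
    Now use $\det(\mathrm{Id} - Y_1Y_2) = \det(\mathrm{Id} - Y_2Y_1)$ and $-r_j g'(r_j)/g_j = h_j - 1$.
    This gives
    \[
        \det \partial\Phi(x)
        = \Big(\prod_j g_j\Big) \det\Big( \mathrm{Id} + A(x)^{-1} \sum_j x_j (h_j - 1) v_j v_j^T \Big)
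        = \Big(\prod_j g_j\Big) \frac{\det A(x \circ h)}{\det A(x)} > 0 .
    \]

    \textit{Step 3: change of variables.}
    The gamma densities satisfy
    \[
        \frac{\pi(x \circ g)}{\pi(x)} \prod_j g_j = \prod_j g_j^{\mu_j/\lambda_j} e^{(1-g_j) x_j/\lambda_j}.
    \]
    The image of $\Phi$ has $Q$-probability at most one.
    By Steps~1 and~2, this means
    \begin{align*}
        1 &\geq \int \frac{\det A(x \circ g)}{\det A(\mu)}\, \pi(x \circ g) \det \partial\Phi(x)\, dx \\
        &= \E_Q \left[ \frac{\det A(x \circ g) \det A(x \circ h)}{(\det A(x))^2} \prod_j g_j^{\mu_j/\lambda_j} e^{(1-g_j) x_j/\lambda_j} \right].
    \end{align*}
    Apply Lemma~\ref{lem:det}(ii) to both determinants, and then~\eqref{eq:scalar}.
    The logarithm of the expression in brackets is at least
    \begin{multline*}
        \sum_j \Big( x_j \tau_j \log(g_j h_j) + \frac{\mu_j}{\lambda_j} \log g_j + \frac{x_j}{\lambda_j}(1-g_j) \Big) \\
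        \geq \sum_j \frac{x_j - \mu_j}{\lambda_j}\, r_j - \sum_j \frac{r_j^2}{\lambda_j} \big( \mu_j/2 + x_j + \lambda_j \tau_j x_j \big).
    \end{multline*}
    The right-hand side is $Z - D$, which proves the claim.
\end{proof}

\subsection{Coupling gamma and two-point variables}

\begin{lemma} \label{lem:coupling}
    Let $l, u > 0$, $q \in (0,1)$, and $\mu = l + qu$.
    Let $X$ be gamma distributed with mean $\mu$ and scale $\lambda$.
    Suppose that either
    \begin{enumerate}
        \item[(a)] $\mu \geq 2\lambda$ and $\mu\lambda \geq 2u^2$, or
        \item[(b)] $q \lambda \geq 2\mu \log(2e\mu/l)$.
    \end{enumerate}
    Then $X$ can be coupled with a Bernoulli variable $\xi$ of mean $q$ so that $\E[X \mid \xi] = l + u\xi$.
\end{lemma}

\begin{proof}
    Choose $x_0$ with $\Prob(X > x_0) = q$, and let
    \[
        u' = \E[X \mid X > x_0] - \E[X \mid X \leq x_0].
    \]
    It suffices to show $u' \geq u$.
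    Indeed, let $\xi$ be the indicator of $X > x_0$ with probability $u/u'$, and an independent Bernoulli variable of mean $q$ otherwise.
    Then the covariance of $X$ and $\xi$ is $q(1-q)u$, so $\E[X \mid \xi] = \mu + u(\xi - q) = l + u\xi$.

    \textit{Case (a).}
    Let $z = \mu/\lambda - 1$, so that $z \geq \mu/(2\lambda)$.
    By Stirling's bound $\Gamma(z+1) \geq \sqrt{2\pi z}\,(z/e)^z$, the maximum of the density of $X$ is
    \[
        \frac{(z/e)^z}{\lambda\, \Gamma(z+1)} \leq \frac{1}{\lambda\sqrt{2\pi z}} \leq \frac{1}{\sqrt{\pi\mu\lambda}} \leq \frac{1}{2u}.
    \]
    So $\Prob(X > x_0 + r) \geq q - r/(2u)$ for $r \geq 0$, and integrating gives $\E (X - x_0)_+ \geq q^2 u$.
    In the same way, $\E (x_0 - X)_+ \geq (1-q)^2 u$.
    Hence $u' \geq qu + (1-q)u = u$.

    \textit{Case (b).}
    Since $\E[X \mid X \leq x_0] = \mu - qu'$, we must show that this conditional mean is at most $l$.
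    This is clear if $x_0 \leq l$, so assume $x_0 > l$.
    Multiplying the density of $X$ by $x/\mu$ raises its shape by one.
    The resulting variable $X^*$ is distributed as $X + \lambda Y$, where $Y$ is an independent standard exponential variable.
    Splitting on whether $Y$ exceeds $c = l/(2\mu)$, we obtain
    \[
        \E \min(X, x_0) = \mu\, \E \min\Big(1, \frac{x_0}{X^*}\Big)
        \leq \mu c + \frac{\mu x_0}{\lambda} \int_c^\infty \frac{e^{-r}}{r}\, dr
        \leq \frac{l}{2} + \frac{\mu x_0}{\lambda} \log\frac{e}{c}.
    \]
    By~(b), this is at most $(l + q x_0)/2 \leq \max(l, qx_0) \leq (1-q) l + q x_0$.
    The left-hand side equals $(1-q)\, \E[X \mid X \leq x_0] + q x_0$, which proves the claim.
\end{proof}

\subsection{Flow concentration}
\label{app:main}

Theorem~\ref{thm:main} is a special case of the following result.

\begin{theorem}[Flow concentration, full] \label{thm:full}
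    Suppose Assumptions~\ref{as:connected} and~\ref{as:granularity} hold, and let $\hat\beta$ be the output of Algorithm~1.
    For any injection $p$, let $\bar\theta = B(\bar\beta)^{-1}p$, $\hat\theta = B(\hat\beta)^{-1}p$, and $W = \max_k u_k (v_k^T\bar\theta)^2$.
    Then, for every $w \in \reals^{n-1}$,
    \[
        \E \exp\big( w^T(\bar\theta - \hat\theta) \big) \leq \exp\Big( \tfrac12\, C_\delta^2\, \delta\, W\, w^T B(\beta^-)^{-1} w \Big).
    \]
\end{theorem}

\begin{proof}
    Write $B^- = B(\beta^-)$ and $\Lambda = \log(2e(1+2\delta))$.
    The proof has three steps.

    \textit{Step 1: parameters.}
    We move a part $l_j$ of the base susceptance into each random variable.
    Set
    \[
        (l_j, \omega) = \begin{cases} \big(u_j/(2\delta),\ 4\delta\big) & \delta \leq 1/4 \\[0.25em] \big(q_j u_j/(2\delta),\ 6\Lambda\big) & \delta > 1/4, \end{cases}
        \qquad \mu_j = l_j + q_j u_j, \qquad \lambda_j = \omega u_j,
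    \]
    and let $A_0 = B^- - \sum_j l_j v_j v_j^T$.
    In both cases, Assumption~\ref{as:granularity} gives $\sum_j l_j v_j v_j^T \preceq B^-/2$.
    Therefore
    \begin{equation} \label{eq:spectral}
        A_0 \succeq B^-/2, \qquad \sum_j \mu_j v_j v_j^T \preceq (1/2 + \delta) B^- \preceq (1+2\delta) A_0 .
    \end{equation}
    Also, $A(\mu) = B(\bar\beta)$, and $A(l + u \circ \xi) = B(\hat\beta)$ when $\xi \in \{0,1\}^F$ marks the lines that are rounded up.

    If $\delta \leq 1/4$, then $\mu_j \geq u_j/(2\delta) \geq 8\delta u_j = 2\lambda_j$ and $\mu_j\lambda_j \geq 2u_j^2$.
    If $\delta > 1/4$, then $\mu_j/l_j = 1+2\delta$ and $\mu_j \leq 3 q_j u_j$, so $q_j\lambda_j \geq 2\mu_j\Lambda$.
    Lemma~\ref{lem:coupling} thus applies to every $j \in F$.

    \textit{Step 2: reduction to gamma susceptances.}
    Under a measure $P$, let the pairs $(X_j, \xi_j)$ be independent and coupled as in Lemma~\ref{lem:coupling}.
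    Let $Q$ have density $\det A(X)/\det A(\mu)$ with respect to $P$.
    Under $P$ and given $\xi$, the $X_j$ are independent with means $l_j + u_j\xi_j$.
    By Lemma~\ref{lem:det}(i), $\E_P[\det A(X) \mid \xi] = \det B(\hat\beta)$.
    So, by Lemma~\ref{lem:law}, the rounding $\hat\beta$ is distributed under $Q$ as the output of Algorithm~1.
    Lemma~\ref{lem:det}(i) also gives
    \begin{equation} \label{eq:conditional}
        \E_Q\big[ A(X)^{-1} \mid \xi \big] = \frac{\E_P[\adj\, A(X) \mid \xi]}{\E_P[\det A(X) \mid \xi]} = B(\hat\beta)^{-1}.
    \end{equation}
    Take $y_j = v_j^T\bar\theta$ in Lemma~\ref{lem:gamma}.
    Since $A(\mu)\bar\theta = p$,
    \[
        Z = w^T A(X)^{-1} \big( A(X) - A(\mu) \big) \bar\theta = w^T \big( \bar\theta - A(X)^{-1} p \big).
    \]
    By~\eqref{eq:conditional}, $\E_Q[Z \mid \xi] = w^T(\bar\theta - \hat\theta)$.
    Jensen's inequality and Lemma~\ref{lem:gamma} now give
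    \[
        \E \exp\big( w^T(\bar\theta - \hat\theta) \big) \leq \E_Q\, e^Z \leq \exp\Big( \sup_{x > 0} D \Big).
    \]

    \textit{Step 3: bounding $D$.}
    Fix $x > 0$, and let $\psi = A(x)^{-1}w$ and $H = \psi^T A(x) \psi = w^T A(x)^{-1} w$.
    Recall that $t_j = v_j^T\psi$ and $A(x) \succeq A_0$.
    From~\eqref{eq:spectral} and Assumption~\ref{as:granularity},
    \[
        H \leq 2\, w^T (B^-)^{-1} w, \qquad
        \sum_j x_j t_j^2 \leq H, \qquad
        \sum_j \mu_j t_j^2 \leq (1+2\delta) H, \qquad
        \lambda_j \tau_j \leq 2\omega u_j R_j \leq 2\omega\delta .
    \]
    Since $\lambda_j y_j^2 \leq \omega W$, we conclude that
    \[
        D \leq 2\omega \big( 3/2 + \delta + 2\omega\delta \big)\, W\, w^T (B^-)^{-1} w .
    \]
    If $\delta \leq 1/4$, the coefficient is at most $8\delta(3/2 + 1/4 + 1/2) = 18\delta$.
    If $\delta > 1/4$, then $\Lambda > 2$ and the coefficient is at most $12\Lambda(7\delta + 12\Lambda\delta) \leq 200\Lambda^2\delta$.
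    In both cases it is at most $C_\delta^2\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Feasibility gives $|v_j^T\bar\theta| \leq a_j$, so $W R_k \leq \kappa\delta a_k^2$ by Assumption~\ref{as:size}.
    Let $\Delta = \rho_k(\bar\beta,p) - \rho_k(\hat\beta,p)$.
    Theorem~\ref{thm:full} with $w = r v_k/a_k$ gives $\E\, e^{r\Delta} \leq e^{r^2\sigma^2/2}$ for all real $r$.
    Markov's inequality with $r = \pm z/\sigma$ proves the tail bound.
    The last claim follows from a union bound over the $KN$ loadings.
\end{proof}

\subsection{Line outages}
\label{app:outage}

\begin{proof}[Proof of Corollary~\ref{cor:outage}]
    Let $B_o(\beta) = \sum_{k \neq o} \beta_k v_k v_k^T$ and $r(\beta) = v_o^T B_o(\beta)^{-1} v_o$.
    Sum the distribution in Lemma~\ref{lem:law} over $\hat\beta_o$.
    The determinant is affine in this coordinate, so the remaining coordinates have density
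    \[
        \frac{\det\big(B_o(\hat\beta) + \bar\beta_o v_o v_o^T\big)}{\det B(\bar\beta)}
        = \frac{\det B_o(\hat\beta)}{\det B_o(\bar\beta)} \cdot \frac{1 + \bar\beta_o\, r(\hat\beta)}{1 + \bar\beta_o\, r(\bar\beta)}
    \]
    with respect to independent rounding.
    The first factor is the density of tree rounding on the network without line $o$.
    The second is at most $1+\delta$, because $r(\hat\beta) \leq r(\beta^-) \leq (1+\delta) r(\bar\beta)$ by Assumption~\ref{as:granularity} for that network.
    The claim follows from Theorem~\ref{thm:main} applied to that network.
\end{proof}

\subsection{Planning guarantees}
\label{app:plan}

\begin{proof}[Proof of Theorem~\ref{thm:plan}]
    Fix an optimal dispatch under $\bar\beta$ in each scenario, which gives $ST$ feasible injections.
    Accept a sample if it satisfies~(i) and none of their loadings changes by more than $\epsilon$.
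    Let $\zeta = \delta/(2+4\delta)$.
    By Lemma~\ref{lem:law} and Markov's inequality, the first condition holds with probability at least $1 - (1+\delta)/(1+2\delta) = 2\zeta$.
    By Theorem~\ref{thm:main} and~\eqref{eq:eps}, the second fails with probability at most $\zeta$.
    So the expected number of runs is at most $1/\zeta = 4 + 2/\delta$.

    For~(ii), let $\bar x$ be the fixed dispatch in scenario $s$.
    The schedule $\bar x/(1+\epsilon)$ lies in $\mathcal X_s$, and its injections are feasible for $\hat\beta$.
    By convexity,
    \[
        U_s(\hat\beta) \geq c_s(0) - c_s\Big(\frac{\bar x}{1+\epsilon}\Big) \geq \frac{c_s(0) - c_s(\bar x)}{1+\epsilon}.
    \]

    For~(iii), note that optimal multipliers exist because the constraints are polyhedral.
    Since $\beta^- > 0$, both plans restrict the angles to the same set $\Theta = \{\theta : |v_k^T\theta| \leq a_k \textrm{ for all } k\}$.
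    The Lagrangian
    \[
        c_s(x) + \sum_t \nu_t^T \big( B(\bar\beta)\theta_t - P_t x \big)
    \]
    has minimum value $c_s(\bar x)$ over $x \in \mathcal X_s$ and $\theta_t \in \Theta$, attained at the optimal dispatch under $\bar\beta$.
    It is separable in $x$ and the angles, and $\alpha$-strongly convex in $x$.
    Evaluating it at the optimal dispatch $(\hat x, \hat\theta_t)$ under $\hat\beta$ gives
    \[
        c_s(\hat x) + \sum_t \nu_t^T \big( B(\bar\beta) - B(\hat\beta) \big) \hat\theta_t \geq c_s(\bar x) + \frac{\alpha}{2} \|\hat x - \bar x\|_2^2 .
    \]
    The sum is at most $\sum_t \sum_j u_j a_j |v_j^T\nu_t|$, and $c_s(\hat x) - c_s(\bar x) \leq \epsilon\, U_s(\bar\beta)$ by~(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
    Let $\beta$ be any allowed continuous plan, and apply the procedure above to $\bar\beta = (1+\epsilon)\beta$.
    This time use the injections $(1+\epsilon)p$, where $p$ ranges over the $ST$ optimal injections under $\beta$.
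    These are feasible for $\bar\beta$, so their loadings under the accepted rounding $\hat\beta$ are at most $1+\epsilon$ in absolute value.
    Each $p$ is therefore feasible for $\hat\beta$, and no dispatch cost exceeds its value under $\beta$.
    The rounding respects the lower bounds, since they are whole numbers of circuits.
    Finally, $I(\bar\beta) \leq \delta\, \gamma^T\bar\beta$, so
    \[
        \gamma^T\hat\beta \leq \gamma^T\bar\beta + 2\delta I(\bar\beta) \leq (1+2\delta^2)(1+\epsilon)\, \gamma^T\beta .
    \]
    The other investments are unchanged, and taking the infimum over plans proves the claim.
\end{proof}

\section{Technical results on lower bounds}

Throughout this appendix, $\delta \in (0,1]$ and $d = \delta/(2+\delta)$, so that $\delta/3 \leq d \leq 1/3$.

\subsection{Failure of standard rounding}
\label{app:failure}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
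    The three arms without fractional lines have effective susceptance $1$.
    Let $G$ be the effective susceptance of the arm $(1,2)$ after rounding, and let $\Delta = \theta_2 - \theta_3$ be the loading of the tie.
    With $\theta_4 = 0$, power balance at nodes~4, 3, and~2 reads
    \[
        \theta_2 + \theta_3 = 2m, \qquad \theta_1 - \theta_3 = \theta_3 - \Delta, \qquad G(\theta_1 - \theta_2) = \theta_2 + \Delta .
    \]
    The first two equations give $\theta_2 = m + \Delta/2$ and $\theta_1 - \theta_2 = m - 5\Delta/2$.
    The third then gives
    \begin{equation} \label{eq:tie}
        \Delta = 2m\, \frac{G-1}{5G+3}.
    \end{equation}

    Suppose a fraction $\phi$ of the fractional lines on a path is rounded up.
    The path then has susceptance $f(\phi)/m$, where
    \[
        f(\phi) = 2 \left( 1 + \frac{\phi}{1+d} + \frac{1-\phi}{1-d} \right)^{-1}.
    \]
    This function is convex, with $f(0) = 2(1-d)/(2-d)$ and $f(1) = 2(1+d)/(2+d)$.
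    Let $\bar\phi$ be the fraction rounded up in the whole arm.
    Bounding $f$ by its chord and summing over the $m$ paths gives
    \[
        G \leq (1-\bar\phi) f(0) + \bar\phi f(1) = 1 + \frac{4d(\bar\phi - 1/2) - d^2}{4-d^2}.
    \]

    For~(i), we have $I(\hat\beta)/I(\bar\beta) = 2\bar\phi$, so $\bar\phi - 1/2 \leq \delta/24 \leq d/8$.
    Then $G \leq 1 - d^2/8$, and~\eqref{eq:tie} gives $|\Delta| \geq m d^2/32 \geq \delta^2 m/288$.

    For~(ii), $\bar\phi$ is the mean of $m^2/2$ fair coins.
    By Hoeffding's inequality, it exceeds $1/2 + \delta/24$ with probability at most $\exp(-\delta^2m^2/576)$.

    For~(iii), the rounding $\beta^-$ is covered by~(i).
    For $\beta^+$ we have $G = f(1)$, so $\Delta = 2md/(16+13d) \geq \delta m/31$.
\end{proof}

\subsection{Unavoidable overload}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
    Join a source node to the reference node by a line, labeled $0$, with $a_0 = 1$.
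    Also join them by $m$ disjoint paths of $2m$ lines each, with $a_k = a = \sqrt\kappa$.
    Orient all lines toward the reference node and set $\bar\beta_k = 1$.
    The odd-numbered lines on each path are fractional, with $\beta_j^\pm = 1 \pm d$, so $|F| = m^2$.
    Since $\beta^+ \leq (1+\delta)\beta^-$ and $u_j R_k \leq 2d/(1-d) = \delta$, the three assumptions hold.

    For each sign vector $\chi \in \{-1,1\}^F$, define angles $\theta^\chi$ through their drops.
    The drop is $1/(2m) - \chi_j a/2$ across fractional line $j$, and $1/(2m) + \chi_j a/2$ across the line that follows it.
    The total drop along every path is $1$, so the angles are well-defined and line $0$ has loading $1$.
    Each drop on a path is at most $a$ in absolute value, so $p^\chi = B(\bar\beta)\theta^\chi$ is feasible for $\bar\beta$.

    For~(i), take any rounding and choose $\chi$ so that $\hat\beta_j = 1 + d\chi_j$ on $F$.
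    By~\eqref{eq:identity},
    \[
        \rho_0(\hat\beta, p^\chi) = 1 + d \sum_{j \in F} \Big( \frac{a}{2} - \frac{\chi_j}{2m} \Big) t_j,
    \]
    where $t_j > 0$ is the drop across line $j$ when one unit is sent from the source to the reference node under $\hat\beta$.
    Each path has reactance at least $m$, so the total drop for this unit transfer is at least $1/2$.
    Each fractional line has reactance at least $1/2$, so the fractional lines carry at least a third of the drop on each path.
    Hence $\sum_j t_j \geq m/6$.
    Since $m \geq 2$ and $a \geq 1$, each coefficient in the sum is at least $a/4$.
    Therefore
    \[
        \rho_0(\hat\beta, p^\chi) \geq 1 + \frac{d a m}{24} \geq 1 + \frac{\delta\sqrt\kappa\, m}{72},
    \]
    and $m = \sqrt{\log_2 N}$.

    For~(ii), take $N = 2^{m^2}$ copies of this network that share only the reference node.
    Then $B(\beta)$ is block diagonal and the copies do not interact.
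    Choose $\chi$ uniformly and independently in each copy.
    For any fixed rounding, the signs match the rounding in at least one copy with probability $1 - (1 - 1/N)^N \geq 1 - 1/e$.
    By averaging, for any distribution over roundings, some fixed choice of signs matches in at least one copy with probability at least $1 - 1/e$.
    The bound from~(i) applies in that copy.
    Finally, $2m^2 + 1 \leq 2^{m^2}$ gives $m \geq \sqrt{(\log_2 K)/2}$, and $72\sqrt2 < 102$.
\end{proof}

\end{document}
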